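# How Many Observations Does the Two-Stage Lasso Need to Select Endogenous Regressors?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constants, the worst-case sample size at which the two-stage Lasso recovers the signed support in Gaussian triangular models with well-conditioned, mutually incoherent designs. There are $p$ regressors, each with $d\ge p$ instruments of which at most $k_1\le\sqrt d$ matter. At most $k_2\le p/2$ structural coefficients are non-zero, and their magnitudes lie in $[b,1]$. The threshold is

$$n\asymp(\mu/b)^2\,k_2\,(Dk_1\log d+\rho\log p).$$

Here $D\le k_2$ measures the overlap of the instruments across equations, $\rho\le k_2$ the correlation of the first-stage errors, and $\mu\le\sqrt{k_2}$ the row sums of the inverse design covariance on the support.

Above the threshold, any first stage with the usual Lasso error rates works. Below it, if $n\gtrsim k_1\log d$ and $b$ is at most a small constant, every such first stage that fits the equations separately fails, whatever the second-stage tuning parameter. Without restrictions on $D$, $\rho$ and $\mu$, the threshold for fixed $b$ is $k_1k_2^3\log d$.

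When instruments are shared, no symmetric second-stage penalty, including best subset selection, brings the requirement below $k_1k_2^2\log d$. A convex adjustment that links the first-stage equations does: for fixed $\mu/b$ it needs only order $k_1k_2\log d+k_2^2\log p$ observations.

## 1 Introduction

This paper studies the limits of variable selection by regularized two-stage least squares (2SLS). The model consists of a main equation and $p$ first-stage equations,

$$y_i=\sum_{j=1}^p x_{ij}\beta_j^*+\epsilon_i,\tag{1}$$

$$x_{ij}=\mathbf z_{ij}^T\pi_j^*+\eta_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,p.\tag{2}$$

Each regressor has a vector of instruments $\mathbf z_{ij}\in\mathbb R^d$, and different regressors may share instruments. The following assumption is maintained throughout.

**Assumption 1.1**: The vectors $(\mathbf z_{i1},\dots,\mathbf z_{ip},\eta_{i1},\dots,\eta_{ip},\epsilon_i)$ are i.i.d. centered Gaussian, possibly with singular covariance. All instruments are uncorrelated with all errors.

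The two-stage Lasso estimates each $\pi_j^*$, forms the fitted regressors $\hat X$, and solves

$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\ \frac1{2n}|y-\hat X\beta|_2^2+\lambda|\beta|_1.\tag{3}$$

Zhu (2013) proves selection consistency for (3) when each $\pi_j^*$ is $k_1$-sparse and $\beta^*$ is $k_2$-sparse. Suppose that $p\le d$ and that the non-zero $\beta_j^*$ are of order one. In the worst case, Zhu's Theorem 3.7 then requires $n\gtrsim k_1^2k_2^3\log d$. Zhu's Theorem 3.8 lowers this to $k_1k_2^3\log d$, given a further condition on the instruments and correct selection in the first stage. That paper suggests that a factor $\sqrt{k_2}$ in its $l_\infty$-bounds may be an artifact of the proof. It also raises the possibility of estimating the first-stage equations jointly.

Later work has refined the sufficient conditions. Lin, Feng and Li (2015) treat common instruments and concave penalties. They replace $\sqrt{k_2}$ by an $l_\infty$ matrix norm, and their Lasso analysis requires at least order $k_1^2k_2^2\log d$ observations. Zhu (2015, 2018) extends the bounds to approximate sparsity and gives a practical tuning rule. Gold, Lederer and Tao (2020) use (3) as the starting point for inference. Gautier and Tsybakov (2011), Fan and Liao (2014), and Belloni, Hansen and Newey (2022) work directly with moment conditions.

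To my knowledge, none of these papers gives a matching necessary condition for selection by (3). For exogenous Gaussian designs, Wainwright (2009) gives both necessary and sufficient conditions. The obstacle here is that $\hat X$ is not Gaussian, depends on the errors, and varies with the first-stage method.

I obtain matching conditions for the Gaussian class defined in Section 3, for every first stage that has the error rates assumed by Zhu (2013) and treats the equations separately. The sufficient sample size can be linear in $k_2$. The necessary sample size can be cubic in $k_2$, and the factor $\sqrt{k_2}$ cannot be deleted from Zhu's Theorem 3.7.

The lower bounds come from the following mechanism. Many relevant regressors load weakly on the same unknown combination of instruments. No single equation carries enough information to find that combination, so every fitted regressor omits it. The omissions add up in the second-stage residual. An irrelevant regressor that loads strongly on the same combination is then selected.

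Coefficients below the detection level are a standard device in lower bounds (e.g., Cai and Guo, 2017), and Wüthrich and Zhu (2023) study the omitted variable bias that they cause after the Lasso. The feature exploited here is their accumulation across equations.

Section 2 gives notation and definitions. Section 3 states the results, Section 4 works out special cases, and Section 5 concludes. Section 6 contains the proofs.

## 2 Background, notation and definitions

**Notation.** The $l_q$ norm of a vector is $|v|_q$. For a matrix, $|M|_\infty$ is the largest absolute entry, $\|M\|_2$ the spectral norm, and $\|M\|_\infty$ the largest absolute row sum. For $v,v'\in\mathbb R^n$, write $\langle v,v'\rangle=v^Tv'/n$ and $\|v\|^2=\langle v,v\rangle$. The set of $k_1$-sparse vectors in the Euclidean unit ball of $\mathbb R^d$ is $\mathbb K$. The index $i$ is dropped when a single observation is meant.

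Let $X_j\in\mathbb R^n$ and $Z_j\in\mathbb R^{n\times d}$ be the data of equation $j$, and put

$$X_j^*=Z_j\pi_j^*,\qquad \hat X_j=Z_j\hat\pi_j,\qquad \xi_j=\hat X_j-X_j^*.$$

These are the columns of $X^*$, $\hat X$ and $\Xi$. Let $\hat\Sigma=X^{*T}X^*/n$, $\Sigma=\mathbb E\hat\Sigma$ and $\tilde\Sigma=\hat X^T\hat X/n$. The support of $\beta^*$ is $K$, and $s=\mathrm{sign}(\beta_K^*)$. With $u=\boldsymbol\eta\beta^*+\epsilon$,

$$y=\hat X\beta^*+e,\qquad e=u-\Xi\beta^*.$$

Finally, set

$$\delta=\sqrt{\frac{k_1\log d}{n}},\qquad \ell=\sqrt{\frac{\log p}{n}}.$$

**Definition 1** (Accuracy): A first stage is $(A,\alpha)$-accurate on a class of models if, under each of them, with probability at least $1-\alpha$,

$$\max_j|\hat\pi_j-\pi_j^*|_2\le A\delta,\qquad \max_j|\hat\pi_j-\pi_j^*|_1\le A\sqrt{k_1}\,\delta.\tag{4}$$

**Definition 2** (Separability): A first stage is separable if each $\hat\pi_j$ is a measurable function of $(X_j,Z_j)$ and of auxiliary randomness independent of the data.

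Condition (4) is Assumptions 3.5a and 3.5b of Zhu (2013). The Lasso and the Dantzig selector, applied to each equation with the usual tuning, are separable. On the class below they are accurate, with $A$ constant and $\alpha=O(1/d)$, once $n/(k_1\log d)$ is large (Bickel, Ritov and Tsybakov, 2009; Raskutti, Wainwright and Yu, 2010).

A vector $\hat\beta$ *recovers the signs* if $\mathrm{sign}(\hat\beta)=\mathrm{sign}(\beta^*)$, where $\mathrm{sign}(0)=0$. The following criterion is the primal-dual witness of Wainwright (2009).

**Proposition 2.1**: Suppose $\tilde\Sigma_{KK}$ is invertible, and define

$$\Delta=\tilde\Sigma_{KK}^{-1}\big(\hat X_K^Te/n-\lambda s\big),\qquad r=e-\hat X_K\Delta.$$

(i) If a solution of (3) recovers the signs, then $\hat\beta_K=\beta_K^*+\Delta$ and $\max_{j\notin K}|\langle\hat X_j,r\rangle|\le\lambda$.

(ii) If $|\Delta|_\infty<\min_{j\in K}|\beta_j^*|$ and $\max_{j\notin K}|\langle\hat X_j,r\rangle|<\lambda$, then (3) has a unique solution, and it recovers the signs.

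**Proof**. A vector $\beta$ solves (3) if and only if $\hat X^T(y-\hat X\beta)/n\in\lambda\,\partial|\beta|_1$. For a vector with the signs of $\beta^*$, this is exactly the pair of conditions in (i). Under (ii), $(\beta_K^*+\Delta,0)$ is therefore a solution. All solutions have the same residual, so the strict inequality forces them to vanish off $K$. Invertibility then gives uniqueness. $\square$

## 3 Variable selection by high-dimensional 2SLS

Fix $\kappa\ge4$, $\phi\in(0,1)$ and $A\ge1$. The positive constants $c$ and $C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on these three numbers. Throughout,

$$2\le k_1\le\sqrt d,\qquad 2\le k_2\le p/2,\qquad p\le d.$$

Let $1\le D,\rho\le k_2$, $1\le\mu\le\sqrt{k_2}$ and $0<b\le1$. The class $\mathcal M(D,\rho,\mu,b)$ consists of the models satisfying Assumption 1.1 and the following.

**Assumption 3.1**: Each $\pi_j^*$ has at most $k_1$ non-zero entries. Also, $1\le|K|\le k_2$ and $b\le|\beta_j^*|\le1$ for $j\in K$.

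**Assumption 3.2**: The eigenvalues of each $\mathrm{cov}(\mathbf z_j)$ lie in $[1/\kappa,1]$, and those of $\Sigma$ lie in $[1/\kappa,\kappa]$. The variances of $\epsilon$ and of each $\eta_j$ are at most 1.

**Assumption 3.3**: With $\Omega=\Sigma_{KK}^{-1}$ and $\gamma_j=\Omega\Sigma_{Kj}$,

$$\max_{j\notin K}|\gamma_j|_1\le1-\phi,\qquad \|\Omega\|_\infty\le\kappa\mu.$$

**Assumption 3.4**: For all $v\in\mathbb R^K$ and all $v^j\in\mathbb K$, $j\in K$,

$$\mathrm{var}\Big(\sum_{j\in K}v_j\,\mathbf z_j^Tv^j\Big)\le D|v|_2^2,\qquad \mathrm{var}\Big(\sum_{j\in K}v_j\eta_j\Big)\le\rho|v|_2^2.$$

**Remarks**

The first part of Assumption 3.3 is the population mutual incoherence condition. The parameter $D$ corresponds to $\sigma_W^2$ in Zhu's Assumption 3.4. One can take $D=1$ when the instruments of different equations are independent, and $\rho=1$ when the first-stage errors are independent. At $D=\rho=k_2$ and $\mu=\sqrt{k_2}$, the three bounds involving these parameters follow from Assumption 3.2, so they impose no restriction.

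### 3.1 Sufficient and necessary conditions

Define the effective noise level

$$\Lambda=\sqrt{\frac{k_2\,(Dk_1\log d+\rho\log p)}{n}}.\tag{5}$$

**Theorem 3.1** (Sufficiency): There are constants $C_1$ and $C$ with the following property. Suppose the first stage is $(A,\alpha)$-accurate on $\mathcal M(D,\rho,\mu,b)$, that $\lambda=C_1\Lambda$, and that

$$b>C\mu\Lambda.$$

Then, under every model in the class, with probability at least $1-\alpha-C/p$, program (3) has a unique solution. This solution recovers the signs and satisfies $|\hat\beta-\beta^*|_\infty\le C\mu\Lambda$.

**Theorem 3.2** (Necessity): There are constants $c$ and $C$ with the following property. Suppose $n\ge Ck_1\log d$ and

$$b\le c\min\{\mu\Lambda,\,1\}.$$

For every separable first stage that is $(A,\alpha)$-accurate on $\mathcal M(D,\rho,\mu,b)$, there is a model in the class under which

$$\mathbb P\big[\text{for some }\lambda\ge0,\text{ some solution of (3) recovers the signs}\big]\le\alpha+Cp^{-c}.$$

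These theorems are proved in Sections 6.3 and 6.5.

Together they place the threshold at $n\asymp(\mu/b)^2k_2(Dk_1\log d+\rho\log p)$. Theorem 3.2 covers the entire regularization path, so even a tuning parameter chosen with knowledge of $\beta^*$ does not help.

For $D=k_2$, Theorem 3.1 can also be obtained by the familiar entrywise argument used in Section 6.7. For smaller $D$ and $\rho$, it allows $n$ far below $k_2^2$, where that argument is unavailable. Zhu's Lemma 6.5 transfers mutual incoherence to $\tilde\Sigma$ under conditions that include $n\gtrsim k_2^3\log p$. I avoid this transfer by expanding the witness to first order (Lemma 6.2), which requires only that $\Lambda$ be small. The same expansion gives the converse.

**Corollary 3.3** (The factor $\sqrt{k_2}$): Let $n\ge Ck_1k_2^3\log d$ and $b=ck_2^{3/2}\delta$. For every separable first stage that is $(A,\alpha)$-accurate on $\mathcal M(k_2,k_2,\sqrt{k_2},b)$, some model in this class has the following property. With probability at least $1-\alpha-Cp^{-c}$, for every $\lambda$, every solution of (3) either selects an irrelevant regressor or satisfies

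$$|\hat\beta_K-\beta_K^*|_\infty\ \ge\ ck_2^{3/2}\delta\ \ge\ c\,|\beta^*|_1\sqrt{\frac{k_1k_2\log d}{n}}.$$

This follows from Theorem 3.2, because a solution with no false selection and with error below $b$ recovers the signs. Taking $k_1=2$ and $k_2\to\infty$ shows that parts (b) and (c) of Zhu's Theorem 3.7 cannot both hold with $\sqrt{k_2}$ deleted. As for the ordinary Lasso (Wainwright, 2009), the source of this factor is the shrinkage term $\lambda\Omega s$.

### 3.2 Changing one of the two stages

Since the factor $\mu$ comes from shrinkage, it is natural to try a different penalty. Call $\mathrm{pen}:\mathbb R^p\to[0,\infty]$ *symmetric* if $\mathrm{pen}(0)=0$ and it is invariant under permutations and sign changes of the coordinates. The Lasso, SCAD, MCP and SLOPE penalties are symmetric, as is the best subset constraint.

**Theorem 3.4** (Every symmetric penalty): There are constants $c$ and $C$ with the following property. Suppose $k_2\ge C$, $n\ge Ck_1\log d$ and

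$$b\le c\min\{k_2\delta,\,1\}.$$

For every separable first stage that is $(A,\alpha)$-accurate on $\mathcal M(k_2,1,1,b)$, there is a model in this class under which the following holds with probability at least $1-\alpha-Cp^{-c}$. For every symmetric penalty, no global minimizer of

$$\frac1{2n}|y-\hat X\beta|_2^2+\mathrm{pen}(\beta)$$

has support $K$.

The proof is in Section 6.6. With shared instruments, order $k_1k_2^2\log d/b^2$ observations are thus needed even for the unsigned support. This holds with independent first-stage errors, and even if $|K|$ is known.

Changing the first stage does help. In classical 2SLS with common instruments, each first-stage residual is orthogonal to all the fitted regressors. Separate regularized fits lose this property, but it can be restored approximately.

Start from an accurate first stage $\check\pi$ with fitted regressors $\check X$, and let $\tau=C_0(\ell+\delta^2)$. For each $j$, choose $\hat\pi_j$ in the convex set

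$$\Big\{\pi:\ |\pi-\check\pi_j|_2\le A\delta,\ \ |\pi-\check\pi_j|_1\le A\sqrt{k_1}\delta,\ \ \big|\check X^T(X_j-Z_j\pi)/n\big|_\infty\le\tau\Big\}.\tag{6}$$

If the set is empty, keep $\check\pi_j$. Belloni, Hansen and Newey (2022) use approximate orthogonality constraints of a related kind to construct instruments for inference.

**Theorem 3.5** (A joint first stage): There are constants $C_0$, $C_1$ and $C$ with the following property. Suppose $\check\pi$ is $(A,\alpha)$-accurate on $\mathcal M(k_2,k_2,\mu,b)$ and

$$b\ge C\mu k_2\left(\sqrt{\frac{\log p}n}+\frac{k_1\log d}{n}\right).$$

Use the first stage (6) and $\lambda=C_1k_2\tau$. Then, under every model in the class, with probability at least $1-\alpha-C/p$, program (3) has a unique solution, and it recovers the signs.

The proof is in Section 6.7. The adjusted estimates satisfy (4) with $2A$ in place of $A$. Hence separability cannot be dropped from Theorems 3.2 and 3.4, and the first-stage error rates alone do not determine when selection succeeds.

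## 4 Examples

Table 4.1 evaluates the threshold of Theorems 3.1 and 3.2 when $b$ is a fixed small constant, so that all non-zero coefficients are of order one.

**Table 4.1: Worst-case sample size for sign recovery with a separable, accurate first stage**

| Design | $D$ | $\rho$ | $\mu$ | Order of the threshold |
|---|---|---|---|---|
| No further restriction | $k_2$ | $k_2$ | $\sqrt{k_2}$ | $k_1k_2^3\log d$ |
| Bounded overlap of instruments | $1$ | $k_2$ | $\sqrt{k_2}$ | $k_1k_2^2\log d+k_2^3\log p$ |
| Shared instruments, bounded row sums of $\Omega$ | $k_2$ | any | $1$ | $k_1k_2^2\log d$ |
| All three parameters bounded | $1$ | $1$ | $1$ | $k_1k_2\log d$ |

The first row is the Gaussian case of the design conditions in Zhu's Theorem 3.7. One factor of $k_1$ can be removed from its requirement $k_1^2k_2^3\log d$, and nothing more.

The second row corresponds to the bounded $\sigma_W$ of Zhu's Theorem 3.8. The product $k_1k_2^3\log d$ splits into two smaller terms, and correct first-stage selection is not needed.

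In the third row, Theorem 3.5 needs only order $k_1k_2\log d+k_2^2\log p$ observations. Linking the first-stage equations therefore saves a factor of order at least $\min\{k_1,k_2\}$.

## 5 Conclusion and extensions

For the Gaussian class of Section 3, the two-stage Lasso with a separable, accurate first stage recovers signs down to a signal level of order $\mu\Lambda$, and in the worst case no further. With shared instruments, part of this cost persists under every symmetric penalty, but it can be reduced by linking the first-stage equations. The lower bounds concern these two-stage procedures. They are not bounds for all estimators.

***Sub-Gaussian designs.*** Lemma 6.2 uses the independence of Gaussian regression residuals. I have not extended it to sub-Gaussian designs.

***Joint first stages.*** Theorem 3.5 is only a sufficient condition. I do not know the best sample size that (3) can achieve when the first stage is unrestricted.

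## 6 Appendix: Proofs

Write $k=k_2$, and let $\sigma_u^2$ be the variance of an entry of $u$. Then $\sigma_u\le\sqrt{\rho k}+1\le2\sqrt{\rho k}$, and $u$ is independent of the instruments. We may assume that $p$, and hence $d$, exceeds a large constant, since the probability bounds are otherwise trivial.

Besides Gaussian tail bounds, three standard facts are used (see Vershynin, 2018).

* **(G1)** Let $\psi,\psi'\in\mathbb R^n$ be the sample vectors of two centered, jointly Gaussian variables with standard deviations $\sigma,\sigma'$. Then $|\langle\psi,\psi'\rangle-\mathbb E\langle\psi,\psi'\rangle|\le x\sigma\sigma'$ with probability at least $1-2e^{-cn\min(x,x^2)}$.
* **(G2)** Consider an $m$-dimensional centered Gaussian vector whose covariance has spectral norm at most $\kappa$. If $m+\log p\le n$, its sample covariance has spectral error at most $C\sqrt{(m+\log p)/n}$ with probability at least $1-2/p$.
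* **(G3)** Let $G$ be an $n\times N$ standard Gaussian matrix, $\mathbf g\sim N(0,I_N)$, and $T\subset\mathbb R^N$ a bounded set. By Chevet's inequality and Gaussian concentration, with probability at least $1-e^{-2n}$,
$$\sup_{t\in T}|Gt|_2\le C\Big(\sqrt n\,\sup_{t\in T}|t|_2+\mathbb E\sup_{t\in T}\mathbf g^Tt\Big).$$

### 6.1 Lemma 6.1

**Lemma 6.1** (First-stage errors): Let $\delta\le1$. Fix a list of at most $2p$ linear combinations of the instruments and errors. With probability at least $1-C/p$, every $\hat\pi$ satisfying (4) obeys the following bounds.

(a) $\max_j\|\xi_j\|\lesssim\delta$.

(b) $\|\Xi_Kv\|\lesssim\delta(\sqrt D+\sqrt k\,\delta)|v|_2$ for all $v\in\mathbb R^K$.

(c) For every $j$ and every variable $\psi$ in the list, with standard deviation $\sigma_\psi$,

$$\big|\langle\psi,\xi_j\rangle-\mathrm{cov}(\psi,\mathbf z_j)^T(\hat\pi_j-\pi_j^*)\big|\lesssim\sigma_\psi\delta^2.$$

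**Proof**. Any $v$ with $|v|_2\le1$ and $|v|_1\le\sqrt{k_1}$ lies in $2\,\mathrm{conv}(\mathbb K)$. To see this, sort its entries by magnitude and cut them into blocks of length $k_1$. The $l_2$ norms of the blocks sum to at most $|v|_2+|v|_1/\sqrt{k_1}\le2$. Thus $\hat\pi_j-\pi_j^*\in2A\delta\,\mathrm{conv}(\mathbb K)$, and by convexity

$$\sup_{|v|_2\le1}\|\Xi_Kv\|\le2A\delta\sup_{|v|_2\le1,\ v^j\in\mathbb K}\Big\|\sum_{j\in K}v_jZ_jv^j\Big\|.$$

Write the instruments as a linear image of a standard Gaussian vector and apply (G3). The radius of the index set is at most $\sqrt D$ by Assumption 3.4. The expected supremum is at most

$$\Big(k_1\sum_{j\in K}\mathbb E|\mathbf z_j|_\infty^2\Big)^{1/2}\lesssim\sqrt{kk_1\log d}.$$

This proves (b). The same argument for a single equation, followed by a union bound, proves (a).

For (c), (G1) and a union bound give $|Z_j^T\psi/n-\mathrm{cov}(\psi,\mathbf z_j)|_\infty\lesssim\sigma_\psi\sqrt{\log d/n}$ for all $j$ and $\psi$. Multiply this by the $l_1$ bound in (4). $\square$

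### 6.2 Lemma 6.2

For $j\notin K$, let $w_j=X_j^*-X_K^*\gamma_j$. For $j\in K$, let $w_j$ be the $j$th column of $X_K^*\Omega$. In both cases the entries of $w_j$ have variance at most $\kappa$.

**Lemma 6.2** (Expansion of the witness): There is a constant $c_0$ such that, if $\Lambda\le c_0$, the following holds with probability at least $1-C/p$. For every $\hat\pi$ satisfying (4) and every $\lambda\ge0$, the matrix $\tilde\Sigma_{KK}$ is invertible and, with $\mathcal E=\Lambda(\Lambda+\lambda)$,

$$\langle\hat X_j,r\rangle=\lambda\gamma_j^Ts+\langle w_j,e\rangle+O(\mathcal E),\qquad j\notin K,\tag{7}$$

$$\Delta_j=-\lambda(\Omega s)_j+\langle w_j,e\rangle+O(\mu\mathcal E),\qquad j\in K.\tag{8}$$

Moreover, $\|\Xi\beta^*\|\lesssim\Lambda$ and $\max_j|\langle w_j,e\rangle|\lesssim\Lambda$.

**Proof**. By (5), we have $\sqrt{kD}\,\delta\le\Lambda$, $\sqrt k\,\ell\le\Lambda$ and $\sigma_u\ell\le2\Lambda$. Also $\sigma_u\le2k$. Each probabilistic bound below fails with probability at most $C/p$, after a union bound over $j$. None of the events depends on $\lambda$ or $\hat\pi$.

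*Step 1: preliminary bounds.* Put $h=\Xi\beta^*$ and $f_j=\langle\xi_j,u\rangle$. Since $|\beta^*|_2\le\sqrt k$, Lemma 6.1 gives

$$\|\xi_j\|\lesssim\frac{\Lambda}{\sqrt k},\qquad \|\Xi_Kv\|\lesssim\frac{\Lambda}{\sqrt k}|v|_2,\qquad \|h\|\lesssim\Lambda,\qquad |f|_\infty\lesssim\sigma_u\delta^2\lesssim\Lambda^2.\tag{9}$$

By (G1), $\|X_j^*\|\lesssim1$, $\|w_j\|\lesssim1$ and $|\langle w_j,u\rangle|\lesssim\sigma_u\ell\lesssim\Lambda$. As $e=u-h$, the last assertion of the lemma follows.

By (G1) and (G2), both $\|\hat\Sigma_{KK}-\Sigma_{KK}\|_2$ and $\max_j|\hat\Sigma_{jK}-\Sigma_{jK}|_2$ are $O(\sqrt k\,\ell)$. Combining this with (9),

$$\|\tilde\Sigma_{KK}-\Sigma_{KK}\|_2+\max_j|\tilde\Sigma_{jK}-\Sigma_{jK}|_2\lesssim\nu:=\sqrt k\,\ell+\Lambda/\sqrt k\le2\Lambda.\tag{10}$$

For small $c_0$, both sample matrices are therefore invertible, with

$$\|\hat\Sigma_{KK}^{-1}-\Omega\|_2\lesssim\Lambda,\qquad \|\tilde\Sigma_{KK}^{-1}-\Omega\|_2\lesssim\nu.$$

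We also have

$$\nu|f_K|_2\le\nu\sqrt k\,|f|_\infty\lesssim(\sigma_u\ell)(k\delta^2)+\Lambda^3\lesssim\Lambda^3.\tag{11}$$

*Step 2: the witness with a known first stage.* Define

$$\bar\Delta^0=\hat\Sigma_{KK}^{-1}X_K^{*T}u/n,\qquad \bar\Delta=\bar\Delta^0-\lambda\hat\Sigma_{KK}^{-1}s,\qquad \bar r=u-X_K^*\bar\Delta.$$

Then $X_K^{*T}\bar r/n=\lambda s$. Given $X_K^*$, each coordinate of $(\hat\Sigma_{KK}^{-1}-\Omega)X_K^{*T}u/n$ is centered Gaussian with standard deviation $O(\Lambda\sigma_u/\sqrt n)$. Hence

$$\bar\Delta_j^0=\langle w_j,u\rangle+O(\Lambda^2),\qquad |\bar\Delta^0|_2\lesssim\sqrt k\Lambda,\qquad |\bar\Delta|_2\lesssim\sqrt k(\Lambda+\lambda).\tag{12}$$

For $j\in K$, regress $X_j^*$ on the other columns of $X_K^*$. Let $\vartheta_j$ and $\varsigma_j^2$ be the population coefficients and residual variance. Let $\hat\vartheta_j$ and $\hat\varsigma_j^2$ be the least squares coefficients and mean squared residual. The partitioned inverse formula gives

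$$(\Omega s)_j=\frac{s_j-\vartheta_j^Ts_{-j}}{\varsigma_j^2},\qquad (\hat\Sigma_{KK}^{-1}s)_j=\frac{s_j-\hat\vartheta_j^Ts_{-j}}{\hat\varsigma_j^2}.$$

Here $\varsigma_j^2\in[1/\kappa,\kappa]$ and $n\hat\varsigma_j^2/\varsigma_j^2\sim\chi^2_{n-|K|+1}$. Thus $\hat\varsigma_j^2/\varsigma_j^2=1+O(\ell+k/n)=1+O(\Lambda)$. Given the other columns, $(\hat\vartheta_j-\vartheta_j)^Ts_{-j}$ is centered Gaussian with variance $O(k/n)$, so it is $O(\sqrt k\,\ell)=O(\Lambda)$. Since $|\Omega s|_\infty\le\kappa\mu$, we obtain $|\hat\Sigma_{KK}^{-1}s-\Omega s|_\infty\lesssim\mu\Lambda$. Therefore

$$\bar\Delta_j=-\lambda(\Omega s)_j+\langle w_j,u\rangle+O(\mu\mathcal E),\qquad j\in K.\tag{13}$$

For $j\notin K$, the vector $w_j$ is independent of $(X_K^*,u)$. Conditioning on this pair gives

$$|\langle w_j,X_K^*\bar\Delta^0\rangle|\lesssim\ell\sqrt k\,\Lambda,\qquad |\langle w_j,X_K^*\hat\Sigma_{KK}^{-1}s\rangle|\lesssim\ell\sqrt k.$$

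Because $X_j^*=X_K^*\gamma_j+w_j$, it follows that

$$\langle X_j^*,\bar r\rangle=\lambda\gamma_j^Ts+\langle w_j,u\rangle+O(\mathcal E),\qquad j\notin K.\tag{14}$$

*Step 3: the effect of estimating the first stage.* Let $q=\Xi_K\bar\Delta$. By (9) and (12), $\|q\|\lesssim\mathcal E$. The definitions give

$$r=\bar r-h-q-\hat X_K(\Delta-\bar\Delta).\tag{15}$$

Since $\hat X_K^Tr/n=\lambda s=X_K^{*T}\bar r/n$, multiplying (15) by $\hat X_K^T/n$ yields

$$\tilde\Sigma_{KK}(\Delta-\bar\Delta)=f_K-\frac{X_K^{*T}h}{n}-\frac{\Xi_K^T(X_K^*\bar\Delta+h)}{n}-\frac{\hat X_K^Tq}{n}.$$

The last two terms have $l_2$ norm $O(\mathcal E)$, and $|X_K^{*T}h/n|_2\lesssim\Lambda$. Multiply by $\tilde\Sigma_{KK}^{-1}$, and replace it by $\Omega$ in the first two terms. By (10) and (11), the replacement costs $O(\nu|f_K|_2+\nu\Lambda)=O(\Lambda^2)$ in $l_2$ norm. Thus

$$\Delta-\bar\Delta=\Omega f_K-\Omega X_K^{*T}h/n+R,\qquad |R|_2\lesssim\mathcal E.\tag{16}$$

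Now $|\Omega f_K|_\infty\lesssim\mu\Lambda^2$ and $(\Omega X_K^{*T}h/n)_j=\langle w_j,h\rangle$. Together with (13), this proves (8).

For $j\notin K$, the bounds (9)–(12) and (16) give

$$\langle\xi_j,\bar r\rangle=f_j-\langle\xi_j,X_K^*\bar\Delta\rangle=O(\mathcal E),$$

$$\langle\hat X_j,h+q\rangle=\langle X_j^*,h\rangle+O(\mathcal E),$$

$$\tilde\Sigma_{jK}(\Delta-\bar\Delta)=\gamma_j^Tf_K-\langle X_K^*\gamma_j,h\rangle+O(\mathcal E).$$

Mutual incoherence gives $|\gamma_j^Tf_K|\le|f|_\infty\lesssim\Lambda^2$. Substituting into (15),

$$\langle\hat X_j,r\rangle=\langle X_j^*,\bar r\rangle-\langle w_j,h\rangle+O(\mathcal E).$$

With (14), this proves (7). $\square$

### 6.3 Theorem 3.1

Since $b\le1\le\mu$, the condition $b>C\mu\Lambda$ makes $\Lambda$ as small as needed. Lemma 6.2 gives a constant $C'$ such that

$$\max_{j\notin K}|\langle\hat X_j,r\rangle|\le(1-\phi)\lambda+C'\Lambda+C'\Lambda\lambda.$$

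Take $\lambda=4C'\Lambda/\phi$. Once $C'\Lambda\le\phi/4$, the right side is at most $(1-\phi/2)\lambda$. By (8), $|\Delta|_\infty\le C\mu\Lambda<b$. Proposition 2.1 completes the proof. $\square$

### 6.4 Lemma 6.3

Let $k_0=k_1-1$ and $M=\lfloor(d-1)/k_0\rfloor$. Because $k_1\le\sqrt d$, we have $M\ge\sqrt d$. Fix $k_0$ disjoint cells of size $M$ in $\{1,\dots,d-1\}$. Choose one position uniformly from each cell, independently. Let $a\in\mathbb R^{d-1}$ equal $k_0^{-1/2}$ at the chosen positions and zero elsewhere.

**Lemma 6.3** (One equation cannot find $a$): Let $\delta\le1$ and $\theta=\delta/4$. Suppose we observe an $n\times(d-1)$ standard Gaussian matrix $W$ and $Y=\theta Wa+\eta$, where $\eta\sim N(0,I_n)$ and $a,W,\eta$ are independent. Every possibly randomized statistic $T$ with $|T|_2\le1$ satisfies

$$\mathbb E(a^TT)^2\le d^{-1/16}.$$

**Proof**. Let $\bar a=\mathbb E[a\mid W,Y]$. Since $a$ is a unit vector with non-negative entries, $(a^TT)^2\le\sum_la_l|T_l|$. Hence

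$$\mathbb E(a^TT)^2\le\mathbb E|\bar a|_2\le(\mathbb E|\bar a|_2^2)^{1/2}.$$

The quantity $|\bar a|_2^2$ is the average over cells of $\sum_{l\in\text{cell}}P_l^2$, where $P_l$ is the posterior probability of position $l$. It suffices to bound the expectation of each such sum by $d^{-1/8}$.

By Jensen's inequality, this expectation can only increase if the positions in the other cells are revealed. Subtract their contribution from $Y$. What remains is $Y'=\theta_0W_{l^*}+\eta$, where $\theta_0=\theta/\sqrt{k_0}$ and $l^*$ is uniform on the cell.

Let $Q$ be the law under which $Y'\sim N(0,I_n)$ is independent of $W$, and put

$$L_l=\exp\big(\theta_0W_l^TY'-\theta_0^2|W_l|_2^2/2\big).$$

The data have density $M^{-1}\sum_lL_l$ with respect to $Q$, and the posterior is $P_l=L_l/\sum_{l'}L_{l'}$. Therefore

$$\mathbb E\sum_lP_l^2=\frac1M\,\mathbb E_Q\frac{\sum_lL_l^2}{\sum_lL_l}\le\frac1M\,\mathbb E_Q\Big(\sum_lL_l^2\Big)^{1/2}\le\Big(\frac{\mathbb E_QL_l^2}{M}\Big)^{1/2}.$$

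Finally, $\theta_0^2\le1/4$ and $n\theta_0^2\le(\log d)/8$, so

$$\mathbb E_QL_l^2=(1-2\theta_0^2)^{-n/2}\le e^{2n\theta_0^2}\le d^{1/4}.$$

Since $M\ge\sqrt d$, the claim follows. $\square$

### 6.5 Theorem 3.2

*Step 1: choice of dimensions.* Let $m$ be a power of two with $m+1\le k_2$. Let $D_m$ and $\rho_m$ be the largest powers of two not exceeding $\min(D,m)$ and $\min(\rho,m)$. Put

$$\mu_m=\min(\mu,\sqrt m),\qquad \Lambda_m^2=(m+1)(D_m\delta^2+\rho_m\ell^2).$$

Then $\Lambda_{2m}\le2\Lambda_m$ and $\Lambda_1\le2\delta$.

Fix a small constant $c_*\le c_0$. The condition $n\ge Ck_1\log d$ ensures $\Lambda_1\le c_*$ and $A\delta\le1$. Take the largest such $m$ with $\Lambda_m\le c_*$. Either $m\ge k_2/2$, in which case $\Lambda_m\ge\Lambda/2$ and $\mu_m\ge\mu/\sqrt2$, or $\Lambda_m>c_*/2$. In both cases

$$\mu_m\Lambda_m\ge\min\{\mu\Lambda/3,\ c_*/2\}.\tag{17}$$

From now on, write $k,D,\rho,\mu,\Lambda$ for $m+1,D_m,\rho_m,\mu_m,\Lambda_m$. The class with these parameters is contained in the original class. By (17), it suffices to show that, outside an event of the stated probability, sign recovery forces $b>\mu\Lambda/640$.

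*Step 2: the model.* Let $S=\{2,\dots,m+1\}$ and $K=\{1\}\cup S$. Set $\beta_1^*=b$ and $\beta_j^*=1$ for $j\in S$. Give one irrelevant regressor the label $0$.

Let $(\zeta_j)_{j\in K}\sim N(0,\Sigma_0)$, where

$$\Sigma_0^{-1}=2I+\frac\mu m\big(\mathbf 1_{\{1\}}\mathbf 1_S^T+\mathbf 1_S\mathbf 1_{\{1\}}^T\big)$$

and $\mathbf 1_S$ denotes the indicator vector of $S$. The eigenvalues of $\Sigma_0^{-1}$ lie in $[1,3]$. Its largest absolute row sum is that of row 1, which equals $2+\mu$.

Split $S$ into $g=m/D$ groups of size $D$. Let $\omega_1,\dots,\omega_g\sim N(0,I_{d-1})$ be independent of each other and of $\zeta$, and set $\bar\omega=g^{-1/2}\sum_G\omega_G$. Draw $a$ as in Section 6.4 and take $\theta=\delta/4$. In the table, each $*$ denotes fresh independent standard normal coordinates.

| Regressor | $\mathbf z_j$ | $\pi_j^*$ |
|---|---|---|
| $j=1$ | $(\zeta_1,*)$ | $(1,0)$ |
| $j\in S$, in group $G$ | $(\zeta_j,\omega_G)$ | $(1,\theta a)$ |
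| $j=0$ | $(*,\bar\omega)$ | $(0,a)$ |
| all others | $(*,*)$ | $(1,0)$ |

All $\eta_j$ are standard normal. Split $S$ into blocks of size $\rho$, and let the $\eta_j$ coincide within each block and be independent otherwise. Take $\epsilon=\eta_1$. Then $\sigma_u^2\ge m\rho$.

Put $t=\theta\sqrt{mD}$. The definition of $\Lambda$ gives

$$t\le\Lambda/4,\qquad \Lambda\le6\max\{t,\sigma_u\ell\}.\tag{18}$$

For small $c_*$, this model belongs to the class for every $a$:

* Assumption 3.1 and the conditions on $\mathrm{cov}(\mathbf z_j)$ and the error variances hold by construction. Assumption 3.4 follows from $\Sigma_0\preceq I$ and the Cauchy–Schwarz inequality within groups and blocks.
* We have $\Sigma_{KK}=\Sigma_0+H$, where $H$ is block diagonal with $\|H\|_2=\|H\|_\infty=t^2/m$. Also $\Sigma_{K0}=(t/m)\mathbf 1_S$. Hence the eigenvalues of $\Sigma$ lie in $[1/3-2t,\,1+2t]$.
* We have $|\gamma_0|_2\le3t/\sqrt m$, so $|\gamma_0|_1\le5t\le1-\phi$. All other $\gamma_j$, $j\notin K$, vanish.
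* Since $\|\Sigma_0^{-1}H\|_\infty\le3t^2$, we have $\|\Omega\|_\infty\le4\mu$ and $\|\Omega-\Sigma_0^{-1}\|_\infty\le12\mu t^2$.

The last bound also gives

$$(\Omega s)_1\ge\mu/2.\tag{19}$$

*Step 3: the scores.* Probabilities now include the draw of $a$. Outside an event of probability $\alpha+Cp^{-c}$, condition (4), the conclusions of Lemmas 6.1 and 6.2, and the bounds in this step all hold.

For $j\in S$, let $\hat\pi_j'$ denote the last $d-1$ coordinates of $\hat\pi_j$. Under (4), $|\hat\pi_j'|_2\le(A+1)\delta$. After $\zeta_j$ is subtracted from $x_j$, the data of equation $j$ are those of Lemma 6.3 together with an independent column. By separability, that lemma applies to $\hat\pi_j'/((A+1)\delta)$, replaced by zero when its norm exceeds 1. Markov's inequality then gives, under (4) and with failure probability $O(d^{-1/32})$,

$$\sum_{j\in S}(a^T\hat\pi_j')^2\le m\delta^2d^{-1/32}.\tag{20}$$

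By (G1) and $\sigma_u\ell\le2\Lambda$, with failure probability $O(p^{-c})$,

$$|\langle w_0,u\rangle|\le\Lambda/640,\qquad |\langle w_1,u\rangle|\le\Lambda/640.\tag{21}$$

Recall that $e=u-h$, where $h=\Xi\beta^*$ and $\|h\|\lesssim\Lambda$.

*Regressor 0.* The covariance of $x_0^*$ with $\mathbf z_j$ is $(0,a/\sqrt g)$ for $j\in S$, and zero for $j=1$. Lemma 6.1(c) and (20) give

$$-\langle X_0^*,h\rangle=\frac1{\sqrt g}\sum_{j\in S}(\theta-a^T\hat\pi_j')+O(m\delta^2)\ \ge\ t-4t\,d^{-1/64}-C\Lambda^2.$$

Moreover, $|\langle X_K^*\gamma_0,h\rangle|\lesssim\Lambda^2$. With (21), for small $c_*$ and large $d$,

$$\langle w_0,e\rangle\ge t-\Lambda/12.\tag{22}$$

*The other irrelevant regressors.* There are at least $p/4$ of them, and $w_j=X_j^*$ for each. By separability, these vectors are independent of $e$. Given $e$, the scores $\langle w_j,e\rangle$ are therefore i.i.d. $N(0,\|e\|^2/n)$. Their maximum is at least $\|e\|\ell$ with probability $1-O(1/p)$.

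Also $\|e\|\ge\|u\|-C\Lambda\ge\sigma_u/2$, by (G1) and $\sigma_u\ge1$. Combining this with (18) and (22),

$$\max_{j\notin K}\langle w_j,e\rangle\ge\Lambda/12.\tag{23}$$

*Regressor 1.* Let $w'$ be the sample vector of the variable $(\Sigma_0^{-1}\zeta)_1$. The entries of $w_1-w'$ have standard deviation $O(\|H\|_2^{1/2})=O(\Lambda)$, so $|\langle w_1-w',h\rangle|\lesssim\Lambda^2$.

The variable $(\Sigma_0^{-1}\zeta)_1$ is uncorrelated with $\mathbf z_j$ for $j\in S$, and its covariance with $\mathbf z_1$ is $(1,0)$. Lemma 6.1(c) gives $|\langle w',h\rangle|\le bA\delta+Cm\delta^2\le b+C\Lambda^2$. With (21), for small $c_*$,

$$\langle w_1,e\rangle\le b+\Lambda/320.\tag{24}$$

*Step 4: no tuning parameter works.* Suppose a solution at some $\lambda\ge0$ recovers the signs. Proposition 2.1(i), (7) and (23) give

$$\lambda\ge\Lambda/12-\lambda-C\Lambda(\Lambda+\lambda).$$

For small $c_*$ this implies $\lambda\ge\Lambda/40$, and hence $\mathcal E\le41c_*\lambda$. The first coefficient must be positive, so (8), (19) and (24) give

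$$0<b+\Delta_1\le2b+\frac{\Lambda}{320}-\frac{\mu\lambda}2+C\mu\mathcal E\le2b+\frac\Lambda{320}-\frac{\mu\lambda}4\le2b-\frac{\mu\Lambda}{320}.$$

Thus $b>\mu\Lambda/640$, as required. The probability bound holds on average over $a$, so it holds for at least one value of $a$. $\square$

### 6.6 Theorem 3.4

Let $k$ be the largest integer with $k\le k_2$ and $k\delta\le c_*$, where $c_*$ is a small constant. Put $m=k-1$. The hypotheses allow us to take $k$ as large, and $\delta$ as small, as needed.

Use the model of Section 6.5 with a single group ($g=1$), independent $\eta_j$, $\Sigma_0=I$ and $\pi_1^*=(2,0)$. Then

$$t=m\theta\gtrsim\min\{k_2\delta,1\},$$

so we may assume $b\le t/10$. The variable $x_1^*$ has variance 4 and is independent of the other $x_j^*$. Also $\Sigma_{SS}=I+\theta^2\mathbf 1\mathbf 1^T$ and $\Sigma_{S0}=\theta\mathbf 1$. Thus $\|\Omega\|_\infty\le2$ and $|\gamma_0|_1\le t$, and the model lies in $\mathcal M(k_2,1,1,b)$.

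Work on the event where (4), (20), Lemma 6.1 and the applications of (G1) and (G2) below hold. It has probability at least $1-\alpha-Cp^{-c}$. By (G2) and Lemma 6.1(a), the smallest eigenvalue of $\tilde\Sigma_{KK}$ is at least $1/2$, and $\|\hat X_0\|<\|\hat X_1\|$. By (G1), $\|y\|\lesssim\sqrt k$.

Suppose $v$ is a global minimizer with support $K$. Comparing its objective with that of the zero vector gives $\|y-\hat Xv\|\le\|y\|$. Hence $|v|_2\lesssim\sqrt k$ and $|v|_1\lesssim k$. Consider the partial residual

$$r'=y-\hat X_Sv_S=X_S^*(\mathbf 1-v_S)-\Xi_Sv_S+bX_1^*+u,$$

which satisfies $\|r'\|\lesssim\sqrt k$. Set

$$\varepsilon=\delta\sqrt k+\frac k{\sqrt n}+k\delta^2+k\delta\,d^{-1/64}.$$

For $j\in\{0,1\}$ we have the following estimates.

* By the Cauchy–Schwarz inequality, $|\langle\xi_j,r'\rangle|\lesssim\delta\sqrt k$.
* By (G1), $|\langle X_j^*,u\rangle|\lesssim\sqrt k\,\ell\le\delta\sqrt k$.
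* By (G2) applied to $K\cup\{0\}$,
$$\langle X_j^*,X_S^*(\mathbf 1-v_S)+bX_1^*\rangle=\Sigma_{jS}(\mathbf 1-v_S)+b\Sigma_{j1}+O(\varepsilon).$$
* By Lemma 6.1(c), $\langle X_1^*,\Xi_Sv_S\rangle=O(k\delta^2)$. Using (20) as well,
$$\langle X_0^*,\Xi_Sv_S\rangle=\sum_{l\in S}v_l(a^T\hat\pi_l'-\theta)+O(k\delta^2)=-\theta\,\mathbf 1^Tv_S+O(\varepsilon).$$

For $j=0$ the two terms in $\mathbf 1^Tv_S$ cancel. We obtain

$$\langle\hat X_0,r'\rangle=t+O(\varepsilon),\qquad \langle\hat X_1,r'\rangle=4b+O(\varepsilon).$$

The ratio $\varepsilon/t$ is $O\big(k^{-1/2}+(\log d)^{-1/2}+\delta+d^{-1/64}\big)$, which is as small as needed. Hence $\langle\hat X_0,r'\rangle>|\langle\hat X_1,r'\rangle|$. Since $v_1\ne0$ and $\|\hat X_0\|<\|\hat X_1\|$,

$$\big\|r'-|v_1|\hat X_0\big\|^2<\big\|r'-v_1\hat X_1\big\|^2.$$

Replacing $(v_0,v_1)=(0,v_1)$ by $(|v_1|,0)$ thus lowers the loss and leaves any symmetric penalty unchanged. This contradicts minimality. The probability bound holds on average over $a$, and hence for some $a$. $\square$

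### 6.7 Theorem 3.5

By (G1) and Lemma 6.1(c), $\max_{j',j}|\langle\check X_{j'},\eta_j\rangle|\le\tau$ when $C_0$ is large. Hence $\pi_j^*$ belongs to the set (6), and $\hat\pi$ satisfies (4) with $2A$ in place of $A$. Lemma 6.1 therefore applies to $\hat\pi$ as well.

Since $X_j-\hat X_j=\eta_j-\xi_j$, the last constraint in (6) gives $|\langle\check X_{j'},\xi_j\rangle|\le2\tau$. Lemma 6.1(a) then gives

$$|\langle X_{j'}^*,\xi_j\rangle|+|\langle\xi_{j'},\xi_j\rangle|\lesssim\tau\qquad\text{for all }j',j.$$

By (G1) and Lemma 6.1(c), we also have $|\hat\Sigma-\Sigma|_\infty\lesssim\ell$ and $|\langle\hat X_j,u\rangle|\lesssim\sigma_u\tau\lesssim k\tau$. Consequently, for $N=C'k\tau$ with a suitable constant $C'$,

$$k\,|\tilde\Sigma-\Sigma|_\infty\le N,\qquad |\hat X^Te/n|_\infty\le N.$$

Take $\lambda=5N/\phi$. The hypothesis makes $\mu N/b$ as small as needed, so $\tilde\Sigma_{KK}$ is invertible. The remainder is the usual entrywise argument, as in Lin, Feng and Li (2015). The definition of $\Delta$ gives

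$$\Sigma_{KK}\Delta=\hat X_K^Te/n-\lambda s-(\tilde\Sigma_{KK}-\Sigma_{KK})\Delta.$$

Hence $|\Delta|_\infty\le\kappa\mu(N+\lambda+N|\Delta|_\infty)$, and so

$$|\Delta|_\infty\le2\kappa\mu(N+\lambda)<b\le1.$$

It follows that $|\Sigma_{KK}\Delta|_\infty\le\lambda+2N$. For $j\notin K$,

$$|\langle\hat X_j,r\rangle|\le|\langle\hat X_j,e\rangle|+|\gamma_j^T\Sigma_{KK}\Delta|+|(\tilde\Sigma_{jK}-\Sigma_{jK})\Delta|\le(1-\phi)\lambda+4N<\lambda.$$

Proposition 2.1(ii) completes the proof. $\square$

## References

Belloni, A., C. Hansen and W. Newey (2022). High-dimensional linear models with many endogenous variables. *Journal of Econometrics* 228. arXiv:1712.08102.

Bickel, P., Y. Ritov and A. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* 37.

Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics* 45.

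Fan, J. and Y. Liao (2014). Endogeneity in high dimensions. *Annals of Statistics* 42.

Gautier, E. and A. Tsybakov (2011). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454.

Gold, D., J. Lederer and J. Tao (2020). Inference for high-dimensional instrumental variables regression. *Journal of Econometrics* 217. arXiv:1708.05499.

Lin, W., R. Feng and H. Li (2015). Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. *Journal of the American Statistical Association* 110. arXiv:1304.7829.

Raskutti, G., M. Wainwright and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research* 11.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55.

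Wüthrich, K. and Y. Zhu (2023). Omitted variable bias of Lasso-based inference methods: a finite sample analysis. *Review of Economics and Statistics* 105.

Zhu, Y. (2013). Sparse linear models and two-stage estimation in high-dimensional settings with possibly many endogenous regressors. arXiv:1309.4193.

Zhu, Y. (2015, 2018). Sparse linear models and $l_1$-regularized 2SLS with high-dimensional endogenous regressors and instruments. MPRA Paper 65703 (2015); revised version in *Journal of Econometrics* 202 (2018).
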